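# A Square-Root Law for Partial Gradient Methods in Sparse Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial gradient methods for sparsity-constrained least squares use only the $q$ largest entries of the gradient. We ask how the best restricted isometry guarantee achievable by any such method depends on $q$. For fixed $t\ge2$ and large sparsity $k$, the supremum of the admissible values of $\delta_{tk}$ is shown to be
$$\sqrt{1-1/t}+\Theta\Big(\sqrt{\min\{1,(q-1)/k\}}\Big),$$
uniformly in $q\ge 1$. Thus one gradient entry gives exactly the sharp threshold of $\ell_1$-minimization, two entries exceed it by order $k^{-1/2}$, and a fixed improvement is possible if and only if $q=\Omega(k)$. The optimal order is attained by a polynomial-time algorithm that is stable under noise. The matching impossibility result allows unlimited computation and any number of iterations independent of the dimension. The main tool is a rigidity property of matrices on which $\ell_1$-minimization fails close to its threshold.

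**Keywords:** Sparse optimization · Partial gradient method · Restricted isometry property · Weighted $\ell_1$-minimization · Error bound · Oracle lower bound

## 1 Introduction

The least-squares problem with a sparsity constraint
$$\min_{x\in\mathbb R^n}\Big\{f(x)=\tfrac12\|y-Ax\|_2^2:\ \|x\|_0\le k\Big\},\tag{1}$$
where $A\in\mathbb R^{m\times n}$, is the basic model of compressed sensing. Its algorithms are commonly compared by the size of the restricted isometry constant (RIC) $\delta_s$ that they tolerate.

Among convex methods, $\ell_1$-minimization is well understood. Cai and Zhang [2] proved that, for $t\ge4/3$, it recovers all $k$-sparse vectors when
$$\delta_{tk}<\theta:=\sqrt{1-1/t},$$
and that this constant is sharp. Sharpness for $t=2$ is due to Davies and Gribonval [6]. The known guarantees for greedy and thresholding methods are smaller. Examples are $\delta_{3k}<0.4859$ for subspace pursuit (SP) [5, 13], $\delta_{3k}<1/\sqrt3$ for hard thresholding pursuit (HTP) [7], and $\delta_{3k}<(\sqrt5-1)/2$ for iterative hard thresholding (IHT) [1, 16].

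Meng, Zhao and Kočvara [10] made the amount of gradient information an explicit parameter. Their partial gradient optimal thresholding (PGOT) iteration is
$$x^{p+1}=\mathcal Z_k^{\#}\big(x^p-\mathcal H_q(\nabla f(x^p))\big),$$
where $\mathcal H_q$ keeps the $q$ entries of largest magnitude and $\mathcal Z_k^\#$ is Zhao's optimal $k$-thresholding operator [15]. They analyze $q\ge2k$. Their condition is $\delta_{3k}<0.1729$ for $q=2k$, and it becomes stricter as $q$ grows. A related parameter, the number of indices replaced in one iteration, appears in [9].

This raises a question about the partial gradient itself. *If a method may process $\mathcal H_q(\nabla f)$ in any way it likes, how much is each additional entry worth?* Let $\delta^*(k,s,q)$ be the supremum of the bounds on $\delta_s$ under which some such method succeeds, with a number of steps independent of the dimension. Precise definitions are given below. We prove that, for $t\ge2$, $k\ge k_0(t)$ and every $q\ge1$,
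$$\theta+c\sqrt{\frac rk}\ \le\ \delta^*(k,tk,q)\ \le\ \theta+C\sqrt{\frac rk},\qquad r=\min\{q-1,k\},\tag{2}$$
where $c,C>0$ depend only on $t$. In particular, two entries per gradient suffice to go beyond all the guarantees quoted above, including $\delta_{3k}<\sqrt{2/3}\approx0.8165$ for $\ell_1$-minimization.

The closest earlier works are [2] and [6]. We borrow from [2] the splitting of a null vector at a fixed height, and our examples start from the two-level null vectors used in both papers. Our algorithm is a reweighting scheme, an idea going back to [4] and earlier work. The usual schemes lower the weights of large entries, and they can fail with $\delta_{2k}$ arbitrarily close to $1/\sqrt2$ [6]. Ours raises the weights of a few large entries. The impossibility proof uses the resisting-oracle method of [12].

Section 2 describes the class of methods and the algorithm. Section 3 proves the left inequality in (2), and Section 4 proves the right one. Section 5 concludes.

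### 1.1 Notations

We fix $t\ge2$, assume that $s=tk$ is an integer with $s\le n$, and put
$$\ell=s-k,\qquad a=k/\ell\le1 .$$
Then $\theta^2a=1/t$, $\theta^2(1+a)=1$ and $\theta\le1-1/(2t)$. Positive constants $c,C$ depend only on $t$ and may change from line to line. The notation $X=O(Y)$ means $|X|\le CY$.

The vector of ones is $\mathbf e$. For an index set $\Omega$, its complement is $\overline\Omega$, and $w_\Omega$ is $w$ with the entries outside $\Omega$ set to zero. The $j$th column of $A$ is $A_j$, and $E=A^TA-\mathrm{Id}$. Ties in $\mathcal H_q$ are broken in favour of smaller indices. We also use the norm
$$\|w\|_*=\|w\|_2+\|w\|_1/\sqrt k .$$

## 2 Algorithms

**Definition 1.** A *partial gradient method* with parameter $q$ receives $y$ and the parameters of the problem, and returns a $k$-sparse vector $\hat x$. It accesses $A$ only by two operations:

1. reading a column of its choice;
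2. obtaining $\mathcal H_q(\nabla f(z))$ at a point $z$ of its choice that is supported on columns already read.

All other computation is free. The method has *budget* $M$ if it stops after at most $M$ operations on every input.

Any fixed number of iterations of PGOT, or of its two relaxations in [10], is such a method with a budget independent of $m$ and $n$. The same holds for orthogonal matching pursuit [14] with $q=1$, for SP with $q=k$, and for IHT, HTP and CoSaMP [11] with $q=2k$.

Our algorithm rests on a simple observation. Let $Q$ be a set of at most $q-1$ columns that have been read, let $\Lambda\ge0$, and define
$$\|z\|_Q=\|z\|_1+\Lambda\|z_Q\|_1=\sum_j\omega_j|z_j| .$$
The gradient entries on $Q$ can be computed directly, and the largest entry outside $Q$ is visible in $\mathcal H_q(\nabla f)$. One partial gradient therefore suffices for a Frank–Wolfe step over a ball of this norm.

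**Algorithm 1** (Weighted Frank–Wolfe)

- Input: $y$, a set $Q$ as above, $\Lambda\ge0$, and an accuracy $\xi\in(0,1]$.
- Iteration: for each integer $0\le i\le8\sqrt s/\xi$, set $R=i\xi\|y\|_2$ and $z^0=0$. For $p=0,\dots,i^2-1$, choose $j$ maximizing $|\nabla f(z^p)_j|/\omega_j$, read $A_j$, and set
$$z^{p+1}=\frac p{p+2}\,z^p-\frac2{p+2}\,\frac R{\omega_j}\operatorname{sign}\big(\nabla f(z^p)_j\big)\,\mathbf e_{\{j\}} .$$
- Output: the list $\mathcal L(Q)$ of the final points, one for each $i$.

The main algorithm first runs Algorithm 1 without weights, and then uses the results to choose the sets $Q$.

**Algorithm 2** (Partial Gradient Reweighting, PGRW)

- Input: $y$, $k$, $s$, $q\ge2$, $\Lambda$ and $\xi$. Put $r=\min\{q-1,k\}$.
- Iteration: compute $\mathcal L(\emptyset)$. For each $z\in\mathcal L(\emptyset)$, and each nonempty set $W=\{j:|z_j|\ge\gamma\}$ with $\gamma>0$ and $|W|\le6s$:
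  1. find a unit vector $v$ supported on $W$ that minimizes $\|Av\|_2$;
  2. put $W^\pm=\{j\in W:\pm z_jv_j>0\}$;
  3. cut each of $W,W^+,W^-$ into blocks of size $r$, the last possibly smaller, and compute $\mathcal L(Q)$ for each block $Q$.
- Output: among the vectors $\mathcal H_k(z)$, with $z$ in any computed list, a vector $\hat x$ of least residual.

Each $z\in\mathcal L(\emptyset)$ produces $O(k^2/r)$ blocks, so the budget is $O(k^4/(r\xi^4))$. The remaining work consists of sorting, matrix–vector products and singular vector computations for matrices with $O(k)$ columns. It is polynomial in $m$, $n$ and $1/\xi$.

## 3 Error Bound and Convergence Analysis

**Definition 2** [3]. The RIC $\delta_s$ of $A$ is the least $\delta\ge0$ such that $\big|\|Aw\|_2^2-\|w\|_2^2\big|\le\delta\|w\|_2^2$ for all $s$-sparse $w$.

**Definition 3.** A number $\delta$ is *admissible* for $(k,s,q)$ if some partial gradient method with parameter $q$, and with a budget independent of $m$ and $n$, achieves $\|\hat x-x^*\|_2\le\frac12\|x^*\|_2$ whenever $\delta_s\le\delta$, $y=Ax^*$ and $x^*$ is $k$-sparse. The supremum of the admissible numbers is $\delta^*(k,s,q)$.

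Throughout this section $\delta_s\le1-1/(4t)$. We begin with standard estimates.

**Lemma 1.** *For every $w\in\mathbb R^n$:*

(i) *$\|(Ew)_\Omega\|_2\le\delta_s\|w\|_2$ if $\operatorname{supp}(w)\subseteq\Omega$ and $|\Omega|\le s$;*

(ii) *$\|Aw\|_2\le2\|w\|_*$;*

(iii) *$\|w\|_*\le C\big(\|Aw\|_2+\|w_{\overline S}\|_1/\sqrt k\big)$ if $|S|\le k$.*

*Proof.* Part (i) restates the definition, and (ii) follows from [11, Proposition 3.5], which gives the factor $\sqrt{1+\delta_k}$. For (iii), let $w'$ be $w_{\overline S}$ with its $k$ largest entries removed. Then $\|w'\|_*\le2\|w_{\overline S}\|_1/\sqrt k$. Since $w-w'$ is $2k$-sparse,
$$\|w-w'\|_*\le C\|A(w-w')\|_2\le C\big(\|Aw\|_2+2\|w'\|_*\big).\qquad\Box$$

**Lemma 2.** *Let $y=Ax^*+\eta$, where $x^*$ is $k$-sparse and $\|\eta\|_2<\|y\|_2$. If $\Lambda\sqrt{|Q|}\le\sqrt k$, then some $z\in\mathcal L(Q)$ satisfies*
$$\|z\|_Q\le\|x^*\|_Q,\qquad\|A(x^*-z)\|_2\le2\|\eta\|_2+8\xi\|y\|_2 .$$

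*Proof.* We have $\|x^*\|_Q\le2\sqrt k\|x^*\|_2\le4\sqrt s\|Ax^*\|_2\le8\sqrt s\|y\|_2$. Hence one of the radii satisfies $0\le\|x^*\|_Q-R\le\xi\|y\|_2$. The point $Rx^*/\|x^*\|_Q$ lies in the corresponding ball and has residual at most $\|\eta\|_2+\sqrt2\,\xi\|y\|_2$.

After $N\ge1$ Frank–Wolfe steps, $f$ exceeds its minimum over the ball by at most $2C_f/(N+2)$ [8, Theorem 1]. Here $C_f$ is the squared diameter of the image of the ball under $A$, so $C_f\le8R^2$. With $N=i^2$ the excess is at most $16\xi^2\|y\|_2^2$, and for $i=0$ it is zero. Thus $\|y-Az\|_2\le\|\eta\|_2+8\xi\|y\|_2$. $\Box$

### 3.1 Null vectors near the $\ell_1$ threshold

Fix a set $S$ with $|S|=k$ and define
$$\Phi(w)=\|w_{\overline S}\|_1-\langle\mathbf e_S,w\rangle .$$
If $x^*\ge0$ is supported on $S$, then $\|x^*-w\|_1-\|x^*\|_1\ge\Phi(w)$. A failure of $\ell_1$-minimization therefore produces an approximate null vector $\nu$ with $\Phi(\nu)\le0$. In this subsection we assume
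$$\delta_s\le\theta+\epsilon,\qquad\Phi(\nu)\le0,\qquad\|\nu_S\|_2=\sqrt k,\qquad\|A\nu\|_2\le\epsilon\sqrt k,\tag{3}$$
where $\epsilon>0$ is sufficiently small and $k$ is sufficiently large, both in terms of $t$ only. Then $\|\nu_{\overline S}\|_1\le k$, and $\|\nu\|_*=O(\sqrt k)$ by Lemma 1(iii).

Our aim is to show that $\nu$ is essentially the only direction of failure. We first construct an approximate dual certificate. It is important that two of the errors in (4) are of order $\epsilon$ rather than $\sqrt\epsilon$.

**Lemma 3.** *Under (3) there is $\pi\in[-1,1]^n$ with $\pi_S=\mathbf e_S$ such that*
$$\|\nu_S-\mathbf e_S\|_2=O(\sqrt{\epsilon k}),\qquad\|\nu_{\overline S}\|_1=k-O(\epsilon k),\qquad\langle\pi,\nu\rangle=O(\epsilon k),\tag{4}$$
*and, for every $w\in\mathbb R^n$,*
$$\langle\pi,w\rangle=t\langle A\mathbf e_S,Aw\rangle+O\big(\sqrt{\epsilon k}\,\|w\|_*\big).\tag{5}$$

*Proof.* Following [2], put $B=\{j\notin S:|\nu_j|>a\}$, $x=\nu_{S\cup B}$ and $z=x-\nu$. Then
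$$|B|<\ell,\qquad\|z\|_\infty\le a,\qquad\|z\|_1\le a(\ell-|B|).$$
Let $g=Ex$, and let $I$ consist of the $\ell-|B|$ indices outside $S\cup B$ with largest $|g_j|$. Put $h=\min_{j\in I}|g_j|$ and $\Omega=S\cup B\cup I$. Let $u$ be supported on $I$, with $|u_j|=a$ and $u_jg_j\ge0$ there.

Set $D=\|(u-z)_I\|_1$. Since $\|z\|_1\le\|u\|_1$, we have $\|z_{\overline I}\|_1\le D$. Also $u_j(u_j-z_j)\ge0$ on $I$. Hence
$$\langle g,u-z\rangle\ge\sum_{j\in I}(|g_j|-h)\,|u_j-z_j|\ge0.\tag{6}$$
Write $X=\|x\|_2^2=k+\|\nu_B\|_2^2$. We have $\|g_\Omega\|_2^2\le\delta_s^2X$, as well as
$$\theta^2\|u-x\|_2^2\le\theta^2(X+ak)=X-\|\nu_B\|_2^2/t,\qquad\langle g,u-x\rangle=\langle g,u-z\rangle+X-\langle Ax,A\nu\rangle .$$
Expanding the first square below therefore gives
$$\|g_\Omega-\theta^2(u-x)\|_2^2+2\theta^2\langle g,u-z\rangle+\frac{\theta^2}t\|\nu_B\|_2^2\le(\delta_s^2-\theta^2)X+2\theta^2\langle Ax,A\nu\rangle.\tag{7}$$
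The right side is at most $C\epsilon X$, and the three terms on the left are nonnegative. It follows that $X\le2k$ and that each term is $O(\epsilon k)$. In particular,
$$|B|=O(\epsilon k),\qquad\sum_{j\in I}(|g_j|-1/t)^2=O(\epsilon k).\tag{8}$$

We claim that $h=1/t+O(\sqrt\epsilon)$. The upper bound follows from (8). For the lower bound, note that $x-u=\nu+z-u$ is $s$-sparse, so
$$c\sqrt k\le\|A(x-u)\|_2\le\epsilon\sqrt k+2\|u-z\|_*\le\epsilon\sqrt k+4\sqrt D+4D/\sqrt k .$$
Thus $D\ge ck$. By (6)–(8) and the Cauchy–Schwarz inequality, $(1/t-h)D\le C\sqrt\epsilon\,k$, which proves the claim.

Define $\pi_j$ to be $1$ on $S$, $0$ on $B$, $u_j/a$ on $I$, and $g_j/h$ outside $\Omega$. Then $h\langle\pi,u-z\rangle\le\langle g,u-z\rangle=O(\epsilon k)$ and $\langle\pi,u\rangle=k-O(\epsilon k)$. Consequently
$$k-C\epsilon k\le\langle\pi,z\rangle\le\|\nu_{\overline S}\|_1\le\langle\mathbf e_S,\nu\rangle\le k .$$
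This gives (4), because $\langle\pi,\nu\rangle=\langle\mathbf e_S,\nu\rangle-\langle\pi,z\rangle$ and $\|\nu_S-\mathbf e_S\|_2^2=2k-2\langle\mathbf e_S,\nu\rangle$. It also gives $\|x-\mathbf e_S\|_2=O(\sqrt{\epsilon k})$.

The vector $A^TAx/h=(g+x)/h$ equals $\pi$ outside $\Omega$. On $\Omega$, it is within $O(\sqrt{\epsilon k})$ of $u/a+x$ by (7). Hence
$$\|\pi-A^TAx/h\|_2=O(\sqrt{\epsilon k}),\qquad\|Ax/h-tA\mathbf e_S\|_2=O(\sqrt{\epsilon k}).$$
Together with Lemma 1(ii), these estimates prove (5). $\Box$

The next lemma says that the certificate is nearly tight on only $O(k)$ columns, and that these columns support no second null direction.

**Lemma 4.** *There is $\zeta=\zeta(t)\in(0,1)$ such that, under (3), the sets*
$$J=\{j\notin S:|\pi_j|\ge1-\zeta\},\qquad\Gamma=S\cup J$$
*satisfy $|J|<4s$ and $\|\nu_{\overline\Gamma}\|_1=O(\epsilon k)$. Moreover,*
$$\|w\|_*\le\zeta^{-1}\big(\|Aw\|_2+\|w_{\overline\Gamma}\|_1/\sqrt k\big)\qquad\text{whenever }\langle\mathbf e_S,w\rangle=0.\tag{9}$$

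*Proof.* Within this proof all constants are independent of $\zeta$. We take $\zeta$ small, $\epsilon\le\zeta^2$ and $k\ge\zeta^{-2}$. After changing the signs of some columns outside $S$, we may assume $\pi\ge0$. For every $w$,
$$\Phi(w)+\langle\pi,w\rangle=\sum_{j\notin S}(|w_j|+\pi_jw_j)\ge\zeta\|w_{\overline\Gamma}\|_1.\tag{10}$$
Thus $\|\nu_{\overline\Gamma}\|_1=O(\epsilon k/\zeta)$. By (5),
$$t\langle A\mathbf e_S,Aw\rangle=\langle\mathbf e,w\rangle+O\big(\zeta\sqrt k\,\|w\|_*\big)\qquad\text{if }\operatorname{supp}(w)\subseteq\Gamma.\tag{11}$$

*Step 1: every subset of $J$ of size about $\ell$ is nearly extremal.* Let $I\subseteq J$ with $\ell-2\zeta k\le|I|\le\ell$, and put $d=\mathbf e_S-a\mathbf e_I$. Let $\Omega\supseteq S\cup I$ with $|\Omega|\le s$. By (11), $\langle A\mathbf e_S,Ad\rangle=O(\zeta k)$, so $\langle\mathbf e_S,Ed\rangle=-k+O(\zeta k)$. On the other hand,
$$\|(Ed)_\Omega\|_2^2\le\delta_s^2(1+a)k\le k+C\zeta k .$$
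Therefore
$$\|(Ed)_\Omega+\mathbf e_S\|_2=O(\sqrt{\zeta k}).\tag{12}$$

*Step 2: the size of $J$.* Suppose that $J$ contains a set $J'$ of size $4s$. For a uniformly random $i$-element subset $I$ of $J'$, put
$$F(i)=\frac1i\,\mathbb E\|A\mathbf e_I\|_2^2-\frac is .$$
Separating the diagonal and off-diagonal terms shows that $F$ is affine in $i$. Clearly $F(s)\le\delta_s$.

For $|I|=\ell$, (11) and (12) give
$$\|A\mathbf e_S\|_2^2=k/t+O(\zeta k),\qquad\|Ad\|_2^2=\|d\|_2^2+\langle d,Ed\rangle=ak+O(\sqrt\zeta\,k).$$
Hence $a^2\|A\mathbf e_I\|_2^2=\|A\mathbf e_S-Ad\|_2^2=k/t+ak+O(\sqrt\zeta\,k)$, and so $F(\ell)=1+O(\sqrt\zeta)$. Again by (11),
$$\|A\mathbf e_{J'}\|_2^2\ge\frac{\langle A\mathbf e_S,A\mathbf e_{J'}\rangle^2}{\|A\mathbf e_S\|_2^2}\ge16s-C\zeta k,$$
so $F(4s)\ge-C\zeta$. Interpolating between $\ell$ and $4s$ yields
$$\delta_s\ge F(s)\ge\frac{3s}{3s+k}-C\sqrt\zeta\ge1-\frac1{3t}-C\sqrt\zeta .$$
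This contradicts $\delta_s\le1-1/(2t)+\epsilon$. Thus $|J|<4s$.

For a lower bound, let $\nu'$ be $\nu_{\overline S}$ with its $\ell$ largest entries removed. Then $\|\nu'\|_\infty\le1$ and $c\sqrt k\le\|A(\nu-\nu')\|_2\le\epsilon\sqrt k+2\|\nu'\|_*$. Hence $\|\nu'\|_1\ge ck$. Comparison with the removal of the $\ell$ largest entries within $J$ gives
$$\|\nu'\|_1\le\|\nu_{\overline\Gamma}\|_1+\max\{|J|-\ell,0\}.$$
It follows that $|J|\ge\ell+p$, where $p=\lceil c_0k\rceil$ and $c_0\in(0,1/4]$ depends only on $t$.

*Step 3: $A^TA$ acts locally on $J$.* Let $U\subseteq J$ with $|U|\le p$, and let $T\subseteq\overline\Gamma$ with $|T|\le\zeta k$. We claim that
$$\|(A^TAv)_{(\Gamma\cup T)\setminus U}\|_2\le C\sqrt{\zeta k}\,\|v\|_\infty\qquad\text{if }\operatorname{supp}(v)\subseteq U,\ \langle\mathbf e,v\rangle=0.\tag{13}$$
The vectors $v$ of this kind with $\|v\|_\infty\le1$ form a polytope. Its vertices have the form $\mathbf e_{U_1}-\mathbf e_{U_2}$, with disjoint $U_1,U_2\subseteq U$ of equal size, so it suffices to treat such a vector.

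Choose $V\subseteq J\setminus U$ of size $\ell-\lceil\zeta k\rceil-|U_1|\ge\ell/2$. For $i=1,2$, apply (12) with $I=V\cup U_i$ and $\Omega=S\cup I\cup T$. Subtracting gives $\|(Ev)_{S\cup V\cup T}\|_2=O(\sqrt{\zeta k})$. A bounded number of such sets $V$ cover $J\setminus U$, and $Ev=A^TAv$ outside $U$. This proves (13).

*Step 4: proof of (9).* If (9) fails, there is $w$ with
$$\langle\mathbf e_S,w\rangle=0,\qquad\|w\|_*=\sqrt k,\qquad\|Aw\|_2\le\zeta\sqrt k,\qquad\|w_{\overline\Gamma}\|_1\le\zeta k .$$
Put $T=\{j\notin\Gamma:|w_j|>1\}$ and $\tilde w=w_{\Gamma\cup T}$. Then $|T|\le\zeta k$, and $\|A\tilde w\|_2=O(\sqrt{\zeta k})$ by Lemma 1(ii). By (5), $\langle\pi,w\rangle=O(\zeta k)$, and hence $\langle\mathbf e_J,w\rangle=O(\zeta k)$.

Let $L=\zeta^{-1/4}$ and $J_0=\{j\in J:|w_j|\le L\}$. Then
$$|J_0|\ge\ell/2,\qquad\|w_{J\setminus J_0}\|_1\le k/L,\qquad\langle\mathbf e_{J_0},w\rangle=O(k/L).$$
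Sort $J_0$ by the value of $w_j$ and deal it cyclically into $\lceil4s/p\rceil=O(1)$ sets. Each resulting set $U$ has size between $ck$ and $p$, and the sums of $w$ over any two of them differ by $O(L)$. The mean of $w$ on $U$ is therefore $O(1/L)$.

Let $v$ be obtained from $w_U$ by subtracting this mean on $U$. Then $\|v\|_\infty\le2L$, $\|v\|_2\le\sqrt k$ and $\|v-w_U\|_2=O(\sqrt k/L)$. By (13),
$$c\|w_U\|_2^2\le\|Aw_U\|_2^2=\langle Av,A\tilde w\rangle-\langle A^TAv,\tilde w-w_U\rangle+O(k/L)=O(\zeta^{1/4}k).$$
Summing over the sets $U$, we obtain $\|w_{J_0}\|_1=O(\zeta^{1/8}k)$, and thus $\|w_{\overline S}\|_1=O(\zeta^{1/8}k)$. Lemma 1(iii) now gives $\sqrt k=\|w\|_*=O(\zeta^{1/8}\sqrt k)$, which is false for small $\zeta$. $\Box$

From now on $\zeta$ is fixed. Every vector has a unique decomposition
$$w=\lambda\nu+w',\qquad\langle\mathbf e_S,w'\rangle=0.\tag{14}$$
We can now state the rigidity property. On the null space, $\Phi$ decreases at rate $O(\epsilon)$ along $\nu$ and grows linearly away from that line.

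**Lemma 5.** *There is $c_1=c_1(t)\in(0,1]$ such that, under (3), every $w$ satisfies*
$$\Phi(w)\ge c_1\sqrt k\,\|w'\|_*-C\epsilon k|\lambda|-C\sqrt k\,\|Aw\|_2 .$$

*Proof.* By (10), (4) and Lemma 4,
$$\Phi(w)\ge\zeta\|w'_{\overline\Gamma}\|_1-|\langle\pi,w'\rangle|-C\epsilon k|\lambda| .$$
By (9), $\|w'_{\overline\Gamma}\|_1\ge\sqrt k\,(\zeta\|w'\|_*-\|Aw'\|_2)$. By (5), $|\langle\pi,w'\rangle|\le C\sqrt k\,(\|Aw'\|_2+\sqrt\epsilon\,\|w'\|_*)$. Finally, $\|Aw'\|_2\le\|Aw\|_2+\epsilon\sqrt k\,|\lambda|$. For small $\epsilon$, the claim follows with $c_1=\zeta^2/2$. $\Box$

### 3.2 Main result for PGRW

To first order, a weight placed on $Q$ penalizes movement along $\nu$ by at least the additive quantity
$$\psi(Q)=\|\nu_{Q\setminus S}\|_1-\|\nu_{Q\cap S}\|_1 .$$
PGRW knows neither $S$ nor $\nu$, but one of its blocks has a large value of $\psi$.

**Lemma 6.** *Let $x^*\ge0$ be supported on $S$, and let $z\in\mathcal L(\emptyset)$ satisfy $\|z\|_1\le\|x^*\|_1$. Suppose that $x^*-z=\mu\nu$, where $\mu>0$ and (3) holds. Then one of the blocks formed from $z$ satisfies $\psi(Q)\ge c_2r$, where $c_2=c_2(t)>0$.*

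*Proof.* Each set in Algorithm 2 is cut into at most $7s/r$ blocks. It therefore suffices to find a set $W$, $W^+$ or $W^-$ with $\psi\ge ck$.

Let $\beta$ be a small constant and assume $\epsilon\le\beta^2$. The implied constants below are independent of $\beta$. Take $W=\{j:|z_j|\ge\beta\mu\}$. Since $z=-\mu\nu$ outside $S$, Lemma 4 gives
$$|W\setminus\Gamma|=O(\beta k),\qquad|W|\le6s,\qquad\|\nu_{\overline S\setminus W}\|_1=O(\beta k).$$
By (4), $W$ is nonempty and $\psi(W)\ge|S\setminus W|-C\beta k$. If $|S\setminus W|\ge\sqrt\beta\,k$, we are done.

Otherwise $\|\nu_{\overline W}\|_*=O(\beta^{1/4}\sqrt k)$. Then $\|A\nu_W\|_2=O(\beta^{1/4}\sqrt k)$ and $\|\nu_W\|_2\ge\sqrt k/2$. The unit vector $v$ chosen by the algorithm thus satisfies
$$\|Av\|_2=O(\beta^{1/4}),\qquad\|v_{\overline\Gamma}\|_1\le|W\setminus\Gamma|^{1/2}=O(\sqrt{\beta k}).$$
Write $v=\lambda\nu+v'$ as in (14), so that $\lambda=O(k^{-1/2})$. By (9), $\|v'\|_*=O(\beta^{1/4})$. Hence $|\lambda|\ge ck^{-1/2}$, and $\hat\nu=v/\lambda$ satisfies $\|\hat\nu-\nu\|_1=O(\beta^{1/4}k)$.

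Put
$$W'=\{j\in W:z_j\hat\nu_j<0\},\qquad W''=\{j\in W:z_j\nu_j<0\}.$$
The set $W'$ is one of $W^\pm$. On the symmetric difference of $W'$ and $W''$ we have $|\nu_j|\le|\nu_j-\hat\nu_j|$. Therefore $\psi(W')=\psi(W'')+O(\beta^{1/4}k)$.

The set $W''$ contains $W\setminus S$, on which $\nu$ has $\ell_1$-norm $k-O(\beta k)$. If $j\in W''\cap S$, then $\nu_j<0$ or $z_j\le-\beta\mu$. By (4), the first case occurs for $O(\epsilon k)$ indices. The second occurs for $O(\epsilon k/\beta)$ indices, because $\Phi(\nu)=O(\epsilon k)$ and
$$0\ge\|z\|_1-\|x^*\|_1=\mu\Phi(\nu)+2\sum_{j\in S}\max\{-z_j,0\}.$$
Thus $\|\nu_{W''\cap S}\|_1=O(\sqrt\beta\,k)$, and $\psi(W')\ge k/2$ for small $\beta$. $\Box$

**Theorem 1.** *For every $t\ge2$ there are $c,C,k_0>0$ with the following property. Let $k\ge k_0$, $q\ge2$ and $r=\min\{q-1,k\}$, and suppose that*
$$\delta_{tk}\le\sqrt{1-1/t}+c\sqrt{r/k}.$$
*Let $x^*$ be any $k$-sparse vector, for instance a solution of (1), and let $\eta=y-Ax^*$. Then PGRW with $\Lambda=\frac{c_1}2\sqrt{k/r}$ returns a vector $\hat x$ satisfying*
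$$\|\hat x-x^*\|_2\le C\sqrt{k/r}\,\big(\|\eta\|_2+\xi\|y\|_2\big).\tag{15}$$

*Proof.* For any computed point $z$ we have $\|\mathcal H_k(z)-x^*\|_2\le2\|z-x^*\|_2$. The choice of $\hat x$ then gives
$$c\|\hat x-x^*\|_2\le\|A(\hat x-x^*)\|_2\le2\|\eta\|_2+3\|z-x^*\|_2.\tag{16}$$
It is therefore enough to find one computed point that obeys a bound of the form (15). If $\|\eta\|_2\ge\|y\|_2$, then $\|Ax^*\|_2\le2\|\eta\|_2$, and the point $0$ will do. Assume $\|\eta\|_2<\|y\|_2$.

Changing the sign of a column, together with the corresponding entry of every vector, preserves $\delta_s$, all norms and the sets $W,W^\pm$. So we may assume $x^*\ge0$. Choose $S\supseteq\operatorname{supp}(x^*)$ with $|S|=k$, and put $\epsilon=c\sqrt{r/k}$, where $c$ is the constant in the statement.

Let $z\in\mathcal L(\emptyset)$ be given by Lemma 2, and put $d=x^*-z$. Then $\Phi(d)\le0$, so $\|d_{\overline S}\|_1\le\sqrt k\,\|d_S\|_2$. If $\|Ad\|_2\ge\epsilon\|d_S\|_2$, Lemma 1(iii) gives $\|d\|_2\le C\epsilon^{-1}\|Ad\|_2$, and $z$ is the required point.

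Otherwise $\nu=\sqrt k\,d/\|d_S\|_2$ satisfies (3). Take $Q$ from Lemma 6 and $z'\in\mathcal L(Q)$ from Lemma 2. Decompose $w=x^*-z'$ as in (14). By Lemma 5,
$$\begin{aligned}0\ge\|z'\|_Q-\|x^*\|_Q&\ge\Phi(w)+\Lambda\big(\|w_{Q\setminus S}\|_1-\|w_{Q\cap S}\|_1\big)\\&\ge\Phi(w)+\Lambda\big(c_2r|\lambda|-\sqrt r\,\|w'\|_2\big)\\&\ge\frac{c_1}2\sqrt k\,\|w'\|_*+\Big(\frac{c_1c_2}2\sqrt{rk}-C\epsilon k\Big)|\lambda|-C\sqrt k\,\|Aw\|_2 .\end{aligned}$$
If $c$ is small enough, the coefficient of $|\lambda|$ is at least $c_1c_2\sqrt{rk}/4$. Hence $\|w'\|_2+\sqrt r\,|\lambda|\le C\|Aw\|_2$. Since $\|\nu\|_2=O(\sqrt k)$, we obtain $\|w\|_2\le C\sqrt{k/r}\,\|Aw\|_2$. By Lemma 2, $z'$ is the required point. $\Box$

#### 3.2.1 Application to sparse signal recovery

When $y=Ax^*$, the relative error in (15) can be made arbitrarily small with a budget independent of $m$ and $n$. Once the error is below the smallest nonzero magnitude of $x^*$, least squares on $\operatorname{supp}(\hat x)$ returns $x^*$ exactly. This proves the left inequality in (2) for $q\ge2$.

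For $q=1$ and $\delta_s\le\delta<\theta$, use only the list $\mathcal L(\emptyset)$. The derivation of (7) used only $\Phi(\nu)\le0$ and the normalization of $\nu$. It therefore gives
$$(\theta^2-\delta^2)\|d_S\|_2\le3\|Ad\|_2\qquad\text{whenever }\Phi(d)\le0,$$
which is a form of the Cai–Zhang estimate. Lemma 1(iii), Lemma 2 and (16) now show that $\delta$ is admissible. Thus $\delta^*(k,s,1)\ge\theta$.

## 4 Limits of Partial Gradient Methods

We hide the true columns behind two kinds of decoys. The first kind has, on average, a slightly larger correlation with every residual than the true columns have. A method may try to concentrate this excess on fewer than $q$ decoys. If it does, decoys of the second kind fill the partial gradient.

To add the second kind at small cost in the RIC, we need an extremal example with some slack. Put
$$b_-=\frac{(1-\theta)(1+2\theta)}{\theta(1+\theta)},\qquad b_+=\frac{1-\theta^2}\theta .$$
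Then $1-\theta<b_-<b_+<1$. For large $k$, choose an integer $K$ such that $b=k/(K-\ell)$ lies in $[b_-,(b_-+b_+)/2]$. Then $K>s$. Since $b_+(t-1)=\theta$, the number $\rho=K/(K-\ell)=1+b(t-1)$ satisfies
$$1<\rho\le1+\theta-c_3$$
for some $c_3=c_3(t)>0$.

Let $S$ and $J$ be disjoint sets of sizes $k$ and $K$. For a vector on one of these sets, let $P$ subtract its mean over that set. On $\mathbb R^{S\cup J}$ define
$$G(w)=\frac1s\langle\mathbf e,w\rangle^2+\|Pw_S\|_2^2+\rho\|Pw_J\|_2^2 .$$

**Lemma 7.** *Every $s$-sparse $w\in\mathbb R^{S\cup J}$ has an orthogonal decomposition $w=w^0+w^1$ such that $\|Pw_J^0\|_\infty\le\|w\|_2/\sqrt k$ and*
$$\big|G(w)-\|w\|_2^2\big|\le\theta\|w\|_2^2-c_3\|w^1\|_2^2 .$$

*Proof.* Enlarge the support of $w$ to $S'\cup J'$, where $S'\subseteq S$, $J'\subseteq J$, $|S'|=(1-\alpha)k$, $|J'|=\ell+\alpha k$ and $0\le\alpha\le1$. Let $w^0$ be obtained by averaging $w$ over each of $S'$ and $J'$, and let $w^1=w-w^0$. The first claim holds because $|J'|\ge k$. Moreover,
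$$G(w)-\|w\|_2^2=G(w^0)-\|w^0\|_2^2+(\rho-1)\|w^1_J\|_2^2 .$$
It remains to show that $\big|G(w^0)-\|w^0\|_2^2\big|\le\theta\|w^0\|_2^2$. In the basis of the normalized indicators of $S'$ and $J'$, this quadratic form has the matrix
$$\operatorname{diag}(\alpha-1,-b\alpha)+uu^T,\qquad u=\Big(\sqrt{(1-\alpha)/t},\ \sqrt{\theta^2+\alpha/t}\Big)^T .$$
(For $\alpha=1$, the first row and column vanish.) Its trace is $(1-b)\alpha\ge0$, and its determinant is $(1-\alpha)(b\theta^2\alpha-\theta^2-\alpha/t)\le0$. Its norm is therefore its larger eigenvalue. The characteristic polynomial at $\theta$ equals
$$\alpha\big[\theta(\theta-1+b)+(1-\alpha)(b\theta^2-1/t)\big].$$
The bracket is affine in $\alpha$. It is positive at $\alpha=1$ and equals $\theta(1+\theta)(b-b_-)\ge0$ at $\alpha=0$. Hence the norm is at most $\theta$. $\Box$

**Theorem 2.** *For every $t\ge2$ there are $C,k_0>0$ with the following property. Let $k\ge k_0$, $q\ge1$, $r=\min\{q-1,k\}$ and*
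$$\delta>\sqrt{1-1/t}+C\sqrt{r/k}.$$
*For every partial gradient method with parameter $q$ and finite budget $M$, there are a matrix $A$ with $\delta_{tk}\le\delta$ and a nonzero $k$-sparse $x^*$ such that, on $y=Ax^*$, the output satisfies $\operatorname{supp}(\hat x)\cap\operatorname{supp}(x^*)=\emptyset$.*

*Proof.* If $\delta\ge1$, take $A=0$ and any nonzero $k$-sparse $x^*$ supported away from the output. So assume $\delta<1$. For $C\ge1$, this forces $r=q-1<k$. Fix $\sigma=\sigma(t)\in(0,1)$ with $\sigma^2(1+9/(4c_3))\le\theta$. We construct an example for every $\epsilon$ with
$$\sigma^{-1}\sqrt{2tr/k}<\epsilon\le1.\tag{17}$$

*Construction.* The columns are indexed by $J$, by a pool $\Pi_0$, and by one pool $\Pi_Q$ for each nonempty $Q\subseteq J$ with $|Q|\le r$. Each pool has $N\ge M+2k+q$ elements. Take orthonormal vectors $\phi_0$ and $\phi_j$, one for each column index $j$. Write $\bar\phi_\Omega$ for the mean of the $\phi_j$ over $j\in\Omega$. Define $y=ks^{-1/2}\phi_0$ and
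$$A^0_j=\begin{cases}(1+\epsilon)s^{-1/2}\phi_0+\sqrt\rho\,(\phi_j-\bar\phi_J),&j\in J,\\ \phi_j,&j\in\Pi_0,\\ \phi_j+u_Q,&j\in\Pi_Q,\end{cases}\qquad u_Q=\frac\sigma{\sqrt{rs}}\sum_{i\in Q}(\phi_i-\bar\phi_J).$$
Run the method on $(A^0,y)$. Choose $S\subseteq\Pi_0$ of size $k$ that avoids both the columns read and the support of the output. Obtain $A$ from $A^0$ by setting
$$A_j=s^{-1/2}\phi_0+\phi_j-\bar\phi_S\qquad(j\in S).$$
Then $y=Ax^*$ with $x^*=\mathbf e_S$.

*The method runs identically on $A$ and $A^0$.* We argue by induction on the operations. All columns read are unchanged. At a gradient call, the residual $d=y-A^0z=y-Az$ is orthogonal to $\phi_j$ for every unread pool index $j$. Thus $A^Td$ and $(A^0)^Td$ agree outside $S$. On $S$, their entries are $\tau=s^{-1/2}\langle\phi_0,d\rangle$ and $0$, respectively.

If $\tau=0$, there is nothing to prove. Otherwise it suffices to find $q$ entries outside $S$ whose magnitude exceeds $|\tau|$. Replacing $d$ by $-d$ if necessary, assume $\tau>0$. The set
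$$Q=\{j\in J:\langle A_j,d\rangle>\tau\}$$
is nonempty, since the mean of $\langle A_j,d\rangle$ over $J$ is $(1+\epsilon)\tau$. If $|Q|\ge q$, we are done.

Suppose $|Q|\le r$. Then $J\setminus Q$ has at least $k$ elements, and each of them satisfies $\sqrt\rho\,\langle\phi_j-\bar\phi_J,d\rangle\le-\epsilon\tau$. These inner products sum to zero over $J$. By (17),
$$\langle u_Q,d\rangle\ge\frac{\sigma k\epsilon}{\sqrt{\rho rs}}\,\tau>\tau .$$
The pool $\Pi_Q$ has at least $q$ unread columns, and each has inner product $\langle u_Q,d\rangle$ with $d$. So the two partial gradients coincide. The outputs therefore coincide as well, and they avoid $S$.

*The RIC of $A$.* Write an $s$-sparse unit vector as $w+v$, with $w$ supported on $S\cup J$ and $v$ on the remaining indices. Put
$$h=\frac\sigma{\sqrt{rs}}\sum_Q\langle\mathbf e_{\Pi_Q},v\rangle\,\mathbf e_Q\in\mathbb R^J,$$
with $h=0$ if $r=0$. Since $\|v\|_1\le\sqrt s\,\|v\|_2$, we have $\|h\|_2\le\sigma\|v\|_2$ and $\|h\|_1\le\sigma\sqrt r$. Direct expansion gives
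$$\|A(w+v)\|_2^2=G(w)+\|v\|_2^2+\|Ph\|_2^2+2\sqrt\rho\,\langle Pw_J,h\rangle+O(\epsilon).$$
By Lemma 7, $|\langle Pw_J,h\rangle|\le\sigma\sqrt{r/k}+\sigma\|w^1\|_2\|v\|_2$. Therefore
$$\begin{aligned}\big|\|A(w+v)\|_2^2-1\big|&\le\theta\|w\|_2^2-c_3\|w^1\|_2^2+3\sigma\|w^1\|_2\|v\|_2+\sigma^2\|v\|_2^2+C'\epsilon\\&\le\theta+C'\epsilon,\end{aligned}$$
where $C'=C'(t)\ge1$ and the last step uses the choice of $\sigma$.

Finally, take $C=C'\sqrt{2t}/\sigma$ and $\epsilon=(\delta-\theta)/C'$. Then (17) holds and $\delta_s\le\delta$. $\Box$

Neither randomization nor a restriction to wide matrices avoids this obstruction. If $S$ is a uniformly random $k$-subset of $\Pi_0$, it meets the columns read or output in the run on $A^0$ with probability at most $k(M+k)/N$. For large $N$, a randomized method therefore fails on some $S$ with probability close to one. To obtain $m\ll n$, take the direct sum of $A^0$ and a sufficiently wide matrix whose RIC is at most $\theta$. The proof is unchanged.

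Combining Theorem 1, Section 3.2.1 and Theorem 2 gives the announced law.

**Corollary 1.** *For every $t\ge2$ and all sufficiently large $k$, the bounds (2) hold for every $q\ge1$. In particular:*

(i) *$\delta^*(k,tk,1)=\sqrt{1-1/t}$;*

(ii) *$\delta^*(k,tk,2)=\sqrt{1-1/t}+\Theta(k^{-1/2})$;*

(iii) *as $k\to\infty$, $\delta^*(k,tk,q)\to\sqrt{1-1/t}$ if and only if $q/k\to0$.*

## 5 Conclusions

For $q\le k$, seeing $q$ gradient entries improves the best possible restricted isometry guarantee over that of $\ell_1$-minimization by order $\sqrt{(q-1)/k}$. The square root has the same origin in both bounds. Near the threshold there is essentially one direction in which $\ell_1$-minimization fails, and avoiding $q-1$ of its large coordinates costs order $\sqrt{(q-1)k}$ in $\ell_1$-norm, against a total of $k$.

The constants in (2) and the value of $k_0$ have not been optimized. PGRW is designed to establish the bound, and we make no claim about its practical speed. It remains open to determine the leading constant as $q/k\to0$, and to decide whether an iteration as simple as PGOT can attain the optimal order.
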